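# Sparse Generalized Canonical Correlation Analysis: Finding a KKT Point Is PLS-Complete for Two Views and One Component

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Lv, Huo, Huang and Yang formulated sparse generalized canonical correlation analysis (GCCA) as $\ell_1$ minimization under linear and orthogonality constraints, and proposed an iteration for reaching its KKT points. We determine the complexity of finding a KKT point with nonzero weights when the data are rational and one component is sought. For one view there is a closed form. For any fixed number of views from two on, the problem is PLS-complete if the pooled data have even rank, and CLS-complete if they have odd rank. This holds for exact solutions and for a tolerance $\eta$ written in binary. Thus time polynomial in the data size and $\log(1/\eta)$ is impossible unless PLS = FP, whereas time polynomial in the data size and $1/\eta$ is attainable. For any fixed number of components, PLS-hardness holds for KKT points whose objective is within a factor $3/2$ of the minimum. The main step encodes smooth even functions on a low-dimensional sphere in two data matrices.

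## I. Introduction

Canonical correlation analysis (CCA) [1] and its MAX-VAR extension to several views [2] are eigenvalue problems, so they can be solved to high accuracy in polynomial time. Their weight vectors are usually dense. To make them sparse, Cai *et al.* [3] keep the normal equations of MAX-VAR as constraints and minimize the $\ell_1$ norm of the weights. The model is nonconvex, and their analysis aims at a Karush–Kuhn–Tucker (KKT) point. It gives no rate. We ask how fast any algorithm can reach such a point.

Many lower bounds in this area concern estimation or global optimization. Sparse CCA has a computational barrier under the planted clique hypothesis [4]. The $\ell_1$ relaxation of sparse PCA is NP-hard [5]. So is the unbalanced Procrustes problem [6], which is the general form of one subproblem in [3]. These results leave open whether some KKT point is easy to find.

The closest earlier work concerns total search problems. Fearnley, Goldberg, Hollender and Savani proved that KKT points are CLS-complete for smooth functions given by circuits on a square [7], and for quadratic programs on a box [8]. The latter result persists with two negative eigenvalues [9]. Hollender and Zampetakis [10] proved PLS-completeness for stationary points of bounded smooth functions on the plane, given by programs. Second-order stationary points under linear constraints are also PLS-complete [11].

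These theorems do not cover sparse GCCA. Its input is a list of matrices, its objective is convex and piecewise linear, and its only nonconvexity is the normalization. A lower bound must also make every KKT point hard, including the maxima and saddles that the sphere forces to exist. Our contributions are as follows.

- We show that two views simulate any efficiently computable smooth even function on $S^{d-1}$, $2\le d\le5$. With one component, every sufficiently accurate KKT point reveals an approximate critical point of that function.
- We classify the one-component problem. One view is easy. With two or more views it is PLS-complete for even rank and CLS-complete for odd rank. In particular it is strictly harder than finding a KKT point of a box-constrained quadratic program, unless PLS = CLS.
- For every fixed number of components, we prove PLS-hardness for KKT points within a factor $3/2$ of the minimum.
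- We show by example that the geometric penalty schedule of [3] can converge to a point that is not a KKT point.

Several ingredients are borrowed. The periodic function with two opposite labyrinths follows [10]. Local affine models on shifted grids, and the simulation of gates with decreasing weights, follow [8]; the weights go back to Krentel [13]. Small polyhedral approximations of quadratic constraints are due to Ben-Tal and Nemirovski [14], and we use Yarotsky's formula [15] for them. The polynomial incidence system is the one used by DeVore [16]. The main new steps are the passage from a polytope to $\ell_1$ minimization and the packing of many copies into two views.

Section II reviews the model and the complexity classes. Section III states the results, Section IV gives the example, and Section V concludes. Proofs are in the appendix.

## II. Brief review of sparse GCCA and total search problems

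### A. Sparse GCCA

Let $X_j\in\mathbb Q^{n_j\times m}$, $j=1,\dots,J$, be $J$ views of $m$ samples. Let $V_j\subset\mathbb R^m$ be the row space of $X_j$, and $\Pi_j$ the orthogonal projection onto it. Model (7) of [3], with $\ell$ components, is

$$
\min\ \sum_{j=1}^J\|W_j\|_1\quad\text{s.t.}\quad X_j^TW_j=\Pi_jZ,\qquad Z^TZ=I_\ell. \tag{1}
$$

In [3] the linear constraint is written equivalently as $P_j^TW_j=\Sigma_j^{-1}Q_j^TZ$, using the reduced SVD $X_j=P_j\Sigma_jQ_j^T$. We put $V=\sum_jV_j$ and call $r=\dim V$ the *pooled rank*. The Euclidean norm is written $|\cdot|$.

### B. Total search problems

FP is the class of search problems solvable in polynomial time. PLS consists of those reducible to finding a local optimum of an efficiently computable potential with an efficiently computable improvement step. PPAD consists of those reducible to finding another end of a path in a succinct directed graph, given one source. We use the identity $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ [7].

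Numbers are written in binary, and "poly" denotes a polynomial in the input length. Linear programs and convex quadratic programs [19] can be solved exactly in polynomial time.

## III. KKT points of sparse GCCA: formulation and complexity

### A. A norm formulation

Eliminating the weights from one column of (1) gives

$$
N_X(z)=\sum_j\min\{\|w\|_1:X_j^Tw=\Pi_jz\}.
$$

By linear programming duality, $N_X$ is the support function of

$$
K=\sum_jK_j,\qquad K_j=\{u\in V_j:\|X_ju\|_\infty\le1\}.
$$

So $N_X$ is a norm on $V$, and $K$ is the unit ball of its dual $N_X^*$.

Let $\Lambda_j$ be the multipliers of the linear constraints in [3, Eq. (8)], and put $U_j=Q_j\Sigma_j^{-1}\Lambda_j$. Besides feasibility, the KKT conditions read $X_jU_j\in\partial\|W_j\|_1$ and $\sum_jU_j=ZS$, where $S$ is the multiplier of $Z^TZ=I_\ell$. Equivalently, the weights are optimal for $Z$, and the columns satisfy

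$$
(ZS)_a\in\partial N_X(z_a),\qquad a=1,\dots,\ell. \tag{2}
$$

For a norm $N$ and $z\ne0$, define the scale-invariant quantity

$$
\Delta_N(z)=\frac{N(z)N^*(z)}{|z|^2}\ge1.
$$

We write $\Delta_X$ for $\Delta_{N_X}$.

**Lemma 1.** *Let $\ell=1$. A unit vector $z$ belongs to a KKT point of (1) with nonzero weights if and only if $z\in V$ and $\Delta_X(z)=1$.*

This leads to the following problem.

> **GCCA-KKT.** Given rational views, not all zero, and a rational $\eta\ge0$, find a nonzero rational $z\in V$ with $\Delta_X(z)\le1+\eta$.

The case $\eta=0$ asks for the direction of an exact KKT point with one component. Requiring $z\in V$ excludes only the KKT points whose weights all vanish.

### B. Simulation by two views

Call a family of even $C^1$ functions $f$ on $S^{d-1}$ *admissible* if two conditions hold. First, $f$, its spherical gradient, and the Lipschitz constant of that gradient are bounded by a known $2^{\mathrm{poly}}$. Second, $f(x/|x|)$ can be evaluated at rational $x\neq0$ to $b$ bits in time polynomial in $b$ and the input length.

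**Theorem 1.** *Let $2\le d\le5$. Given $f$ from an admissible family and a rational $\gamma>0$, one can compute in polynomial time two rational views and a rational $\eta>0$ with the following properties.*

1. *$m=r=kd$ for an odd integer $k$.*
2. *Suppose $\Delta_X(z)\le1+\eta$. Split $z$ into $k$ blocks of length $d$, and let $x$ be a block of largest Euclidean norm. Then $|\operatorname{grad}f(x/|x|)|\le\gamma$.*

The proof first turns $f$ into a polytope, and then turns the polytope into an $\ell_1$ problem.

**Lemma 2.** *Under the same assumptions, one can compute in polynomial time $\delta\in(0,10^{-3})$ and a polytope $P=-P\subset\mathbb R^d$, given as a projection of a bounded polyhedron with explicit rational inequalities. The norm $N$ with unit ball $P$ satisfies $0.9|x|\le N(x)\le1.1|x|$ and*

$$
\Delta_N(x)\le1+\delta\quad\Longrightarrow\quad|\operatorname{grad}f(x/|x|)|\le\gamma.
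$$

**Lemma 3.** *For such a polytope, one can compute in polynomial time rational matrices $C,D$ such that*

$$
N(x)=\min\{\|w\|_1:Cw=x,\ Dw=0\},
$$

*and $N(Cw)\le3\|w\|_1$ for every $w$.*

In model (1), each equation of $Dw=0$ takes up a coordinate of $z$. These extra coordinates can carry easy KKT points. We therefore fill all coordinates with copies of $N$, at widely separated scales, and let the copies share their auxiliary equations. This sharing is what makes two views sufficient.

### C. Complexity with one component

**Lemma 4.** *There are admissible families on $S^3$ and $S^4$ for which finding a rational $x\ne0$ with $|\operatorname{grad}f(x/|x|)|\le\gamma$, for $\gamma$ given in binary, is PLS-hard and CLS-hard, respectively.*

**Theorem 2.**

1. *For $J=1$, a longest row of $X_1$ solves GCCA-KKT with $\eta=0$.*
2. *For every fixed $J\ge2$, GCCA-KKT is PLS-complete on instances of even pooled rank and CLS-complete on instances of odd pooled rank. Both statements hold for $\eta=0$ and for $\eta>0$ given in binary. They remain true for centered data.*
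3. *For every $J$ and $\eta>0$, GCCA-KKT can be solved in time polynomial in the input length and $1/\eta$.*

**Remark.** Parity enters through the hairy ball theorem. For odd $r$, every continuous tangent field on $S^{r-1}$ has a zero, which gives a second proof that KKT points exist. For even $r$ this argument is unavailable, and the problem is not in PPAD unless $\mathrm{PLS}\subseteq\mathrm{PPAD}$.

### D. Several components

**Corollary 1.** *Fix $\ell\ge1$ and $J\ge2$. It is PLS-hard to compute, to an accuracy given in binary, the matrix $Z$ of some KKT point of (1) whose objective is at most $3/2$ times the minimum. This holds even if a feasible point with such an objective is supplied.*

## IV. An example with geometric penalties

Theorem 1 of [3] asserts that the exact alternating iteration with penalties $\beta_{k+1}=\rho\beta_k$, $\rho>1$, has only KKT accumulation points. Such a schedule can make the iterates converge geometrically, which might seem to conflict with our lower bound. In fact the limit need not be a KKT point.

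Take $X_1=X_2=I_2$, $\ell=1$ and $\rho=100$. Use the initialization of [3], namely $w^0=\Lambda^0=0$ and $\beta_0=1$. Both views have the same iterates:

$$
z^{k+1}=\frac{w^k-\Lambda^k/\beta_k}{|w^k-\Lambda^k/\beta_k|},\qquad
w^{k+1}=\operatorname{soft}\Big(z^{k+1}+\frac{\Lambda^k}{\beta_k},\frac1{\beta_k}\Big),
$$

$$
\Lambda^{k+1}=\Lambda^k-\beta_k(w^{k+1}-z^{k+1}).
$$

Here $\operatorname{soft}$ is soft thresholding. Every unit vector solves the first $z$-subproblem, so choose $z^1=-x$ with $x=(3/5,4/5)$. Then

$$
w^1=0,\quad\Lambda^1=-x,\quad z^2=x,\quad w^2=0.99x-0.01\cdot\mathbf1,\quad\Lambda^2=\mathbf1.
$$

It follows that $|z^3-x|<0.049$. For $k\ge3$, as long as $z^k$ is positive, we have $w^k=z^k$, $\Lambda^k=\mathbf1$ and $|z^{k+1}-z^k|\le2\sqrt2\cdot100^{-k}$.

Hence the iterates stay within $0.05$ of $x$ and converge. The limit $z$ has positive, unequal coordinates, so $\Delta_X(z)=\|z\|_1\|z\|_\infty>1$. The condition that fails is stationarity in $Z$, which the proof in [3] does not check. The example concerns the uncapped schedule only, and our proofs use none of the convergence statements of [3].

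## V. Conclusion

With one component, finding a KKT point of sparse GCCA passes from a closed form to a PLS-complete problem when a second view is added. Odd pooled rank lowers the complexity exactly to CLS. A convergence theory for this model can give polynomial dependence on $1/\eta$, but not on $\log(1/\eta)$, unless the data are restricted or PLS = FP.

The hard instances are exponentially ill-conditioned, and we make no claim about typical data. For fixed $\ell\ge2$, the complexity of finding an arbitrary KKT point with nonzero weights and no bound on its objective remains open.

## Appendix

We use three known results.

**Lemma 5** (ITER [18]; see [10, Def. 2.2]). *Let a Boolean circuit compute a map $\operatorname{succ}$ of $\{0,\dots,n-1\}$ to itself, with $\operatorname{succ}(0)>0$. Call $i$ active if $\operatorname{succ}(i)>i$. Finding an active node whose successor is inactive is PLS-hard.*

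**Lemma 6** ([7]). *Suppose circuits evaluate a function $F$ on $[0,1]^2$ and its gradient in polynomial time, and both are promised to be $L$-Lipschitz. Given $L$ and $\varepsilon_0>0$, it is CLS-hard to find $y$ such that $-\nabla F(y)$ is within $\varepsilon_0$ of the normal cone of the square at $y$.*

**Lemma 7** ([12, Thm. 4]). *Consider a family of tangent vector fields on even-dimensional spheres, of dimension at most the input length. Suppose they can be evaluated exactly at rational points in polynomial time and are $2^{\mathrm{poly}}$-Lipschitz. Then finding an approximate zero, with tolerance given in binary, is in PPAD.*

### Proof of Lemma 1

We have $\partial N_X(z)=\{u\in K:\langle u,z\rangle=N_X(z)\}$. For a unit vector $z$, condition (2) therefore says that $N_X(z)z\in K$. The weights are nonzero exactly when $N_X(z)>0$. In that case the condition says that $z\in V$ and $N_X(z)N_X^*(z)\le1$. ∎

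### Proof of Lemma 2

Fix a piecewise polynomial $C^2$ cutoff $\omega$, equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. Extend $f$ to $\mathbb R^d$ as $\omega(|x|)f(x/|x|)$. Scale $f$ and $\gamma$ together so that $\nabla f$ is $1$-Lipschitz. Then $\Phi=|x|^2+f$ satisfies

$$
\tfrac12|x-p|^2\le\Phi(x)-\Phi(p)-\langle\nabla\Phi(p),x-p\rangle\le\tfrac32|x-p|^2. \tag{3}
$$

In particular $0\le\Phi\le30$ on $\Omega=[-2,2]^d$. Let $h$ be the largest power of two with $h\le\min(\gamma/30,1/100)$.

*Step 1: affine models.* For each $c\in\{0,\dots,7\}^d$, cut $hc+[-4,4]^d$ into cubes of side $8h$. The centers of all these cubes include $h\mathbb Z^d\cap[-3,3]^d$.

Using finite differences, a polynomial-size Boolean circuit computes from each center $p$ the fixed-point coefficients of an affine function $a_p$. We require $a_p$ to be within $h^2$, on $\Omega$, of the tangent plane of $\Phi$ at $p$. Put $F_0=\max_pa_p$. Taking the nearest center in (3) gives

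$$
\Phi-3h^2\le F_0\le\Phi+h^2\quad\text{on }\Omega. \tag{4}
$$

If $a_p(x)=F_0(x)$, then (3) and (4) give $|x-p|^2\le8h^2$. So $x$ lies in the cube centered at $p$, at distance more than $h$ from its boundary.

*Step 2: networks.* For each $c$ we build a network from affine maps and gates $w\mapsto w_+=\max(w,0)$. For coordinate $i$, put $t_0=(x_i-hc_i+4)/8$. For $1\le\nu\le\log_2(1/h)$, put

$$
g_\nu=\frac8h\Big(t_{\nu-1}-\frac12\Big),\qquad
b_\nu=(g_\nu+\tfrac12)_+-(g_\nu-\tfrac12)_+,\qquad
t_\nu=2t_{\nu-1}-b_\nu.
$$

Always $b_\nu\in[0,1]$. If $x$ is at distance at least $h$ from the cube boundaries, then $|g_\nu|\ge1$. In that case the $b_\nu$, over all coordinates, are the binary address of the cube containing $x$.

Simulate the circuit by $1-b$ for NOT and $(2b+2b'-3)_+$ for AND. Multiply an output bit $b$ by $x_i$ using $(x_i-3+6b)_+-3b$. This gives a network $O(x,b)$ that equals $a_p(x)$ whenever $x\in\Omega$ and $b$ is the address of $p$. Let $L=2^{\mathrm{poly}}$ bound its Lipschitz constant in $b$ for the $\ell_1$ norm, and put

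$$
R_c=O(x,b)-L\sum\big(b_\nu-(2b_\nu-1)_+\big).
$$

The sum runs over all address bits. It is the $\ell_1$ distance from $b$ to the nearest Boolean vector, so $R_c\le F_0$ on $\Omega$. By Step 1, each $x\in\Omega$ has a *good* $c$: one for which $R_c(x)=F_0(x)$ and every gate input has absolute value at least $1/2$.

*Step 3: convex relaxation.* Write the gates as $y_\nu=(w_\nu)_+$, $1\le\nu\le s$, where $w_\nu$ is affine in $x,y_1,\dots,y_{\nu-1}$. The output is an affine function $R_c(x,y)$. Relax the gates to $y_\nu\ge\max(0,w_\nu)$, and put

$$
Q_c(x,y)=|x|^2+\sum_\nu\theta^{2\nu}y_\nu(y_\nu-w_\nu)+\varepsilon R_c(x,y).
$$

In the variables $x$ and $\theta^\nu y_\nu$, the quadratic part has unit diagonal. Its other entries are at most $\theta$ times the largest network coefficient in absolute value. So it is positive definite for a suitable $\theta=2^{-\mathrm{poly}}$.

The true gate values show that $\min_yQ_c\le|x|^2+\varepsilon F_0(x)$. For the reverse inequality, let $c$ be good for $x$. Put $e_\nu=y_\nu-(w_\nu)_+\ge0$ and $e=\max_\nu e_\nu$. By induction over the gates, each $w_\nu$ and the output differ from their true values by at most $\Gamma e$, for a computable $\Gamma=2^{\mathrm{poly}}\ge1$. At an index with $e_\nu=e$,

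$$
y_\nu(y_\nu-w_\nu)=e(e+|w_\nu|)\ge e\big(e+(\tfrac12-\Gamma e)_+\big)\ge\frac e{2\Gamma}.
$$

All the other gate terms are nonnegative. Choose $\varepsilon=\min(1/400,\theta^{2s}/(2\Gamma^2))$, with $\theta,s,\Gamma$ common to all $c$. Then the gate terms outweigh any decrease in $\varepsilon R_c$. Hence

$$
\max_c\min_yQ_c(x,y)=|x|^2+\varepsilon F_0(x)\quad\text{on }\Omega. \tag{5}
$$

*Step 4: linear inequalities.* Put $t=\varepsilon h$ and $\delta=t^2/2$. Complete squares to write $Q_c=\text{const}+\sum_i\lambda_il_i^2$. Here $\lambda_i>0$, and the $l_i$ are rational affine forms with independent linear parts, scaled so that $|l_i|\le1$ wherever $Q_c\le1$.

For each form $l$ introduce variables with

$$
|l|\le g_0\le1,\qquad0\le g_\nu\le2\min(g_{\nu-1},1-g_{\nu-1})\quad(1\le\nu\le n).
$$

These imply $4g_{\nu-1}(1-g_{\nu-1})\ge g_\nu+g_\nu(1-g_\nu)$, with equality when $g_\nu$ is maximal. By iteration, the linear expression $g_0-\sum_{\nu\ge1}4^{-\nu}g_\nu$ is always at least $l^2$, and can be made at most $l^2+4^{-n}$. Substitute it for $l^2$ in the constraint $Q_c\le1$, choosing $n$ so that $4^{-n}\sum_i\lambda_i\le\delta$.

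Impose these constraints for all $c$, with separate auxiliary variables, together with $x\in\Omega$. The resulting polyhedron is bounded. Let $P_0$ be its projection to $x$, and let $P=P_0\cap(-P_0)$.

Put $F(x)=\max(F_0(x),F_0(-x))$ and $G=|x|^2+\varepsilon F$. The function $F$ is convex, and it satisfies (4) because $\Phi$ is even. By (5),

$$
\{x\in\Omega:G\le1-\delta\}\subset P\subset\{x\in\Omega:G\le1\}.
$$

Since $\varepsilon|F|<0.08$, the polytope $P$ lies between the balls of radii $0.95$ and $1.04$. This gives the bounds on $N$.

*Step 5: stationarity.* Suppose $N(x)=1$ and $\Delta_N(x)\le1+\delta$. Then

$$
\langle x,y\rangle\le(1+\delta)|x|^2\quad\text{for all }y\in P. \tag{6}
$$

Assume $|\operatorname{grad}f(x/|x|)|>\gamma$. Then $|\nabla f(x)|\ge\gamma/2\ge15h$, and $v=-\nabla f(x)/|\nabla f(x)|$ is orthogonal to $x$. By (3) and (4),

$$
F(x+hv)-F(x)\le-15h^2+\tfrac32h^2+4h^2<-9h^2.
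$$

Convexity gives $F(x+tv)-F(x)\le-9ht$. Hence $G(x+tv)\le1+t^2-9t^2=1-16\delta$.

Since $F$ is convex and $|F|\le31$ on $\Omega$, the function $G$ is $4$-Lipschitz on the ball of radius $3/2$. So $y=(1+2\delta)(x+tv)$ has $G(y)\le1-\delta$ and lies in $P$. But $\langle x,y\rangle=(1+2\delta)|x|^2$, contradicting (6). ∎

### Proof of Lemma 3

Let $\pi$ be the projection defining $P$, and let $s$ exceed the number of inequalities by $2d+1$. Cut $P$ into pieces by a grid of cubes of side $1/(2s^2)$. There are polynomially many pieces, each of $N$-diameter at most $2/s^2$.

A nonempty piece is $\pi Q$, where $Q$ is bounded and defined by at most $s$ inequalities $\sigma_\nu(1,y)\ge0$. The forms $\sigma_\nu(t,y)$ are linear, and we include the form $t$ among them. Compute the maximum of each $\sigma_\nu(1,\cdot)$ on $Q$. Impose the forms with maximum zero as equations on $(t,y)$. Scale the remaining $s'\le s$ forms to have maximum one, and define

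$$
\|(t,y)\|_Q=\frac1{s'}\sum_\nu\big(|\sigma_\nu(t,y)|+|t-\sigma_\nu(t,y)|\big).
$$

This equals $1$ when $t=1$ and $y\in Q$. We claim that on the subspace defined by the equations,

$$
N(\pi y)\le\|(t,y)\|_Q. \tag{7}
$$

By symmetry assume $t\ge0$. Let $v=\max_\nu(-\sigma_\nu(t,y))_+$, so that $\|(t,y)\|_Q\ge t+2v/s'$. Averaging maximizers of the $s'$ forms gives $y^\circ\in Q$ with $\sigma_\nu(1,y^\circ)\ge1/s'$ for each of them. Every form is then nonnegative at $(t,y)+s'v(1,y^\circ)$. Since $Q$ is bounded,

$$
y+s'vy^\circ=(t+s'v)y'\quad\text{for some }y'\in Q.
$$

Thus $\pi y=t\,\pi y'+s'v(\pi y'-\pi y^\circ)$. Its norm is at most $t+2s'v/s^2\le t+2v/s'$, which proves (7).

Every boundary point of $P$ lies in a piece. Together with (7), this gives

$$
N(x)=\min\Big\{\sum_Q\|(t_Q,y_Q)\|_Q:\sum_Q\pi y_Q=x\Big\}.
$$

Let $w$ list all the numbers $\sigma_\nu/s'$ and $(t-\sigma_\nu)/s'$, over all pieces. The objective is then $\|w\|_1$. The vector $w$ ranges over a rational subspace $\ker D$, and it determines every $(t_Q,y_Q)$ linearly because each $Q$ is bounded. So $\sum_Q\pi y_Q=Cw$ for a rational $C$.

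Only the restriction of $C$ to $\ker D$ matters, and there $|Cw|\le\|w\|_1/0.9$. By the Hahn–Banach theorem, each row of $C$ can be chosen with entries at most $1/0.9$ in absolute value. A linear program finds such rows. Then $N(Cw)\le(1.1\sqrt5/0.9)\|w\|_1\le3\|w\|_1$ for all $w$. ∎

### Proof of Theorem 1

Take $N,\delta,C,D$ from Lemmas 2 and 3. Let $q$ be the least prime that is at least $8$ and at least the number of rows of $D$. Put

$$
k=2q^3-1,\qquad\eta=\delta/8,\qquad M=\lceil2k/\eta\rceil.
$$

Write $z=(z_1,\dots,z_k)$ with $z_i\in\mathbb R^d$. Split the indices into groups $I_1$ and $I_2$ of sizes $q^3$ and $q^3-1$. Within each group, give the indices distinct polynomials $p_i$ over $\mathbb F_q$ of degree at most two.

*Step 1: shared equations.* View $j$ has the variables $w=(w_i)_{i\in I_j}$. In place of the separate equations $Dw_i=0$, consider

$$
\sum_{i\in I_j:\ p_i(a)=b}Dw_i=0\qquad(a,b\in\mathbb F_q). \tag{8}
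$$

These are at most $q^3$ scalar equations. Fix $i$, sum (8) over the $q$ points of the graph of $p_i$, and divide by $q$. Two distinct graphs share at most two points. We obtain $D(w_i+w')=0$ for a vector $w'$ with $\|w'\|_1\le(2/q)\sum_{i'\ne i}\|w_{i'}\|_1$. By Lemma 3,

$$
N(Cw_i)\le\|w_i+w'\|_1+3\|w'\|_1\le\|w_i\|_1+4\|w'\|_1\le\|w\|_1. \tag{9}
$$

Let $N_j^0(z)$ be the least $\|w\|_1$ subject to (8) and $Cw_i=M^iz_i$ for $i\in I_j$. Put $N^0=N_1^0+N_2^0$. Then

$$
\max_iM^iN(z_i)\le N^0(z)\le\sum_iM^iN(z_i). \tag{10}
$$

The lower bound is (9). For the upper bound, choose each $w_i$ optimally in $\ker D$. In particular $N^0(z)\ge|z|$.

*Step 2: the data.* Let $D_jw=0$ be a maximal independent subset of (8). The map

$$
H_jw=\big((M^{-i}Cw_i)_{i\in I_j},\ D_jw\big)
$$

is onto, because $D_j$ is onto and $C$ maps $\ker D$ onto $\mathbb R^d$.

Assign the rows of $D_j$ to distinct coordinates of $z$ in the *other* group. There is room, since $d(q^3-1)\ge q^3$. Call these coordinates $z^{[j]}$.

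For a rational $\tau>0$, define $X_j$ as follows. The vector $X_j^Tw$ equals $M^{-i}Cw_i$ on each block $i\in I_j$, equals $D_jw/\tau$ on the assigned coordinates, and is zero elsewhere. As $H_j$ is onto, $V_j$ is the coordinate subspace of these positions. Hence $r=m=kd$, and the constraint $X_j^Tw=\Pi_jz$ becomes

$$
H_jw=\big((z_i)_{i\in I_j},\ \tau z^{[j]}\big).
$$

Rational right inverses of $H_1,H_2$ give $|N_X(z)-N^0(z)|\le\Gamma\tau|z|$, with a computable $\Gamma=2^{\mathrm{poly}}$ independent of $\tau$. Taking $\tau=\eta/\Gamma$ yields

$$
(1-\eta)N^0\le N_X\le(1+\eta)N^0. \tag{11}
$$

*Step 3: one block dominates.* Suppose $\Delta_X(z)\le1+\eta$. Put $\alpha=N^0(z)$ and $\beta=(N^0)^*(z)$. By (11),

$$
|z|^2\ge\frac{1-\eta}{(1+\eta)^2}\,\alpha\beta\ge(1-3\eta)\alpha\beta.
$$

The lower bound in (10) gives $N(z_i)\le\alpha M^{-i}$. The upper bound, applied to vectors supported on block $i$, gives $N^*(z_i)\le\beta M^i$. With $t_i=\alpha M^{-2i}/\beta$, it follows that

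$$
|z_i|^2\le2\alpha\beta\min(t_i,1/t_i).
$$

At most one $t_i$ lies in $(1/M,M)$. So every block other than the largest block $x$ has squared length at most $2\alpha\beta/M$. Therefore

$$
|x|^2\ge(1-4\eta)\alpha\beta\ge(1-4\eta)N(x)N^*(x).
$$

Thus $\Delta_N(x)\le1+\delta$, and Lemma 2 applies. ∎

### Proof of Lemma 4

*Step 1: a planar labyrinth.* Take an instance of Lemma 5. For a set $A\subset\mathbb Z^2$, call $p$ a *dead end* if $p\in A$ but $p+e_1,p+e_2\notin A$. Call $p$ a *notch* if $p\notin A$ but $p-e_1,p-e_2\in A$.

For every active $i$, put into a set $U$ the row and the column

$$
\{(x,2i):2i\le x\le2\operatorname{succ}(i)\},\qquad\{(2i,y):0\le y\le2i\}.
$$

Then delete $(2j,2i+1)$ whenever $i<j<\operatorname{succ}(i)$.

No column point is a dead end. The top of a column starts a row. Any other column point has its upper neighbor in $U$, unless that neighbor was deleted, in which case a row continues to the right. The right end of row $i$ is a column point if $\operatorname{succ}(i)$ is active. So every dead end of $U$ identifies a solution.

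The set $U$ has no notch. Suppose $(x,y+1),(x+1,y)\in U$. No point of $U$ has two odd coordinates, so $x$ and $y$ have equal parity. If both are odd, the row through $(x,y+1)$ contains $(x+1,y+1)$. If $(x,y)=(2j,2i)$, the two memberships force $i<j<\operatorname{succ}(i)$, so $(2j,2i+1)$ was deleted, a contradiction.

Both conclusions also hold for $U\cup\{p\le0\}$, with the componentwise order. Indeed, $0\in U$, and no other point of the quadrant is a dead end. The quadrant alone has no notch. Finally, $p-e_1$ and $p-e_2$ are incomparable, so they cannot lie one in the quadrant and one in $U\subset\{p\ge0\}$.

*Step 2: a periodic step function.* Put $T=4n$. For $\nu\in\mathbb Z$ let

$$
c_\nu=(\nu T,-\nu T),\qquad c'_\nu=c_\nu+(1,1-T).
$$

The staircase $B=\bigcup_\nu\{p\le c_\nu\}$ has complement $\bigcup_\nu\{p\ge c'_\nu\}$. Its dead ends are the $c_\nu$, and its notches are the $c'_\nu$. Form $A$ from $B$ by adding every $c_\nu+U$ and removing every $c'_\nu-U$.

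The $\ell_\infty$ balls of radius $2n-1$ about the points $c_\nu,c'_\nu$ are disjoint. Every unit cell meeting $c_\nu+U$ or $c'_\nu-U$ lies in the corresponding ball. In the ball about $c_\nu$, the set $A$ agrees with a translate of $U\cup\{p\le0\}$. The reflection $p\mapsto c'_0-p$ exchanges $A$ with its complement, the two kinds of balls, and dead ends with notches. By Step 1, every dead end or notch of $A$ therefore identifies a solution.

Extend the indicator of $A$ to a function $\chi:\mathbb R^2\to[0,1]$. On each unit cell, interpolate bilinearly in $3u_1^2-2u_1^3$ and $3u_2^2-2u_2^3$, where $u$ is the local coordinate. Then $\nabla\chi$ is Lipschitz. Also $\chi=1$ for $x_1+x_2\le-2T$, and $\chi=0$ for $x_1+x_2\ge2T$.

Call a point *exceptional* if both partial derivatives of $\chi$ are negative there. Its cell then has a horizontal edge and a vertical edge along which the indicator decreases. These must be the bottom and left edges, or the top and right edges. So the cell contains a dead end or a notch.

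For a small rational constant $\kappa>0$ and $|\theta|\le\pi/2$, define

$$
\Psi(\theta,\xi)=\theta+\pi\chi\big(10T(\theta+\xi/\kappa),\,10T(\theta-\xi/\kappa)\big).
$$

This equals $\theta+\pi$ for $\theta\le-1/10$, and $\theta$ for $\theta\ge1/10$. So it extends with period $\pi$ in $\theta$ and with Lipschitz gradient. We have $|\Psi|\le4$. Away from exceptional points,

$$
\Psi_\theta+\kappa|\Psi_\xi|=1+20\pi T\max(\partial_1\chi,\partial_2\chi)\ge1. \tag{12}
$$

*Step 3: the sphere $S^3$.* Write its points as $(a,b)\in\mathbb C^2$. Fix a partition of unity $\varphi_1+\varphi_2=1$ by piecewise polynomial $C^2$ functions of $|a|^2$, supported in $|a|^2\ge1/3$ and $|b|^2\ge1/3$ respectively. Put

$$
\theta_1=\arg a,\quad\xi_1=\operatorname{Re}(b/a),\qquad
\theta_2=\arg b,\quad\xi_2=\operatorname{Im}(a/b),
$$

$$
f=\varphi_1\Psi(\theta_1,\xi_1)+\varphi_2\Psi(\theta_2,\xi_2).
$$

These functions $f$ are even and form an admissible family.

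Let $E_i$ be the compact part of $\operatorname{supp}\varphi_i$ where $\theta_i$ is within $1/10$ of $\pi\mathbb Z$. The form $d\xi_i$ does not vanish on $E_i$. On $E_1\cap E_2$, with $\zeta=b/a$, we have

$$
d\xi_1=\operatorname{Re}d\zeta,\qquad d\xi_2=-\operatorname{Im}(\zeta^{-2}d\zeta),\qquad\operatorname{Re}\zeta^{-2}>0.
$$

So the two forms are independent there. By compactness, there is a constant $c\ge1$ such that

$$
|t_1|+|t_2|\le c\,|t_1d\xi_1+t_2d\xi_2|
$$

at every point, provided $t_i=0$ when the point is outside $E_i$. Enlarge $c$ so that $|d\theta_i|\le c$ on $\operatorname{supp}\varphi_i$ and $4(|d\varphi_1|+|d\varphi_2|)\le c$. This constant depends on neither the instance nor $\kappa$. Fix $\kappa<1/(6c^2)$.

Suppose $|df|\le1/2$ at a point where neither term of $f$ is evaluated at an exceptional point. Write

$$
df=\sum_i\big(s_i\,d\theta_i+t_i\,d\xi_i+\Psi(\theta_i,\xi_i)\,d\varphi_i\big),
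$$

where $s_i=\varphi_i\Psi_\theta$ and $t_i=\varphi_i\Psi_\xi$. Put $t=|t_1|+|t_2|$. By (12), $s_i\ge\varphi_i-\kappa|t_i|$.

The rotation $(a,b)\mapsto e^{\mathrm i u}(a,b)$ has unit speed, increases each $\theta_i$ at rate one, and preserves $\xi_i$ and $\varphi_i$. Differentiating along it gives

$$
1-\kappa t\le s_1+s_2\le\tfrac12.
$$

Hence $\kappa t\ge1/2$, and $|s_1|+|s_2|\le s_1+s_2+2\kappa t\le3\kappa t$. Consequently

$$
t\le c\big(\tfrac12+3c\kappa t+c\big)\le6c^2\kappa t<t,
$$

a contradiction. So every point with $|df|\le1/2$ gives an exceptional point. Approximating the arguments of $\chi$ and inspecting the adjacent cells recovers a solution. This proves PLS-hardness.

*Step 4: the sphere $S^4$.* Take $F$ from Lemma 6, scaled so that $|F|\le1$ and $\nabla F$ is $1$-Lipschitz. Embed the square as $Q=[0,1]^2\times\{0\}^2\subset\mathbb R^4$, and put

$$
E(x)=\min_{y\in Q}\big(F(y)+|x-y|^2\big).
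$$

The inner problem is strongly convex with condition number at most $3$. Its minimizer $y(x)$ is $2$-Lipschitz, and projected gradient descent computes it to any number of bits in polynomial time. We have $\nabla E=2(x-y(x))$.

If $|\nabla E(x)|\le2\rho$, then $y(x)$ is a $2\rho$-KKT point within $\rho$ of $x$. Take a rational point within $\rho$ of $x$, and round each of its first two coordinates to $0$ or $1$ if it is within $2\rho$ of that value. For small $\rho$, this gives a point of the square within $O(\rho)$ of $y(x)$ that keeps every active constraint. It is therefore an $O(\rho)$-KKT point.

Let $\psi$ be a piecewise polynomial $C^2$ cutoff, equal to $1$ on $[0,10]$ and $0$ on $[20,\infty)$, with $|\psi'|\le1/5$. Put

$$
\tilde g(x)=|x|^2+\psi(|x|)\big(E(x)-|x|^2\big),\qquad g(x)=\tilde g(80x)/6400.
$$

The function $E-|x|^2$ is $3$-Lipschitz and has absolute value at most $1$ at the origin. For $|x|\ge10$ it follows that $|\nabla\tilde g|\ge20-3-61/5>1$. So any point where $\nabla g$ is sufficiently small solves the KKT instance. Moreover $g(x)=|x|^2$ for $|x|\ge1/4$.

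Since $\mathrm{CLS}\subseteq\mathrm{PLS}$, Step 3 provides a function $f$ on $S^3$ whose approximate critical points solve the same instance. On $S^4=\{(x,t):|x|^2+t^2=1\}$ define

$$
\hat f(x,t)=g(\operatorname{sign}(t)\,x)+\rho'\,\omega(|x|)f(x/|x|).
$$

Here $\omega$ is the cutoff from Lemma 2, and $\rho'=2^{-\mathrm{poly}}$ makes the gradient of the second term at most $1/10$. Near $t=0$ the first term is $|x|^2$, and we use this value at $t=0$. Thus $\hat f$ is even and admissible. There are three regions.

- For $|x|\le1/4$, we have $|\operatorname{grad}\hat f|\ge|\nabla g(\operatorname{sign}(t)x)|/2$.
- For $1/4\le|x|\le1/2$, we have $|\operatorname{grad}\hat f|\ge2|x||t|-1/10>1/3$.
- For $|x|\ge1/2$, differentiating at fixed $t$ gives $|\operatorname{grad}\hat f|\ge\rho'|\operatorname{grad}f(x/|x|)|$.

For a suitable $\gamma=2^{-\mathrm{poly}}$, every $\gamma$-critical point of $\hat f$ therefore solves the KKT instance. ∎

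### Proof of Theorem 2

*One view.* If $z$ is a longest row of $X_1$, then $N_X(z)\le1$ and $N_X^*(z)=\|X_1z\|_\infty=|z|^2$. So $\Delta_X(z)=1$.

*Hardness.* Apply Theorem 1 to the families of Lemma 4. Since $k$ is odd, $d=4$ gives even rank and $d=5$ gives odd rank. An exact solution also meets the tolerance $\eta$, so hardness holds for $\eta=0$ too.

For $J>2$, replace $X_2$ by $J-1$ copies of $(J-1)X_2$. This leaves $N_X$ unchanged. To center the data, replace each $X_j$ by $[X_j,-X_j]$. The new pooled space is $\{(z,-z):z\in V\}$, and the new norm of $(z,-z)$ is $N_X(z)$. So $r$ and $\Delta_X$ are preserved.

*Membership in PLS, and part 3.* We use the generalized power method [17]. For nonzero $z\in K$, let $u(z)$ be a sum of vertices of the $K_j$, each maximizing $\langle z,\cdot\rangle$. Linear programming computes it, and its bit length is bounded by a polynomial in the data size alone. Since $N_X^*(z)\le1$,

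$$
|u(z)|\ge N_X(z)/|z|\ge\Delta_X(z)\,|z|.
$$

Use $u$ as the improvement step and $|z|^2$ as the potential, on the nonzero points of $K$ of this bounded bit length. Every local optimum has $\Delta_X=1$, so the problem is in PLS.

While $\Delta_X(z)>1+\eta$, each step multiplies $|z|$ by more than $1+\eta$. All the lengths lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. This proves part 3.

*Membership in PPAD for odd $r$.* The case $r=1$ is trivial, so let $r\ge3$. Compute $c=2^{-\mathrm{poly}}$ such that $K$ contains the ball of radius $c$ in $V$. Choose a rational basis matrix $B$ of $V$, scaled so that $|Bx|\ge2\max_{u\in K}|u|$ for all unit $x$. Let $B^+$ be a rational left inverse.

For $x\in S^{r-1}$, let $u$ be the Euclidean projection of $z=Bx$ onto $K$. The tangential part of $B^+u$ is a $2^{\mathrm{poly}}$-Lipschitz tangent field, and convex quadratic programming evaluates it exactly. By Lemma 7, finding a point where its length is at most $\rho$ is in PPAD. We show that such a point gives an exact solution when $\rho=2^{-\mathrm{poly}}$ is small enough.

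At this point, $u$ is within $2^{\mathrm{poly}}\rho$ of the line through $z$. The projection property gives $u\in\partial N_X(z-u)$ and $\langle u,z\rangle\ge|u|^2$. Also $c\le|u|\le|z|/2$. Therefore $y=|u|(z-u)/|z-u|$ satisfies

$$
u\in\partial N_X(y),\qquad N_X(y)\ge c^2,\qquad|y-u|\le2^{\mathrm{poly}}\rho. \tag{13}
$$

The polynomials in these bounds depend only on the data size.

Compute a decomposition $u=\sum_ju_j$ with $u_j\in K_j$. Consider the linear program with variables $y'\in V$, $u'_j\in K_j$ and $w_j$, and with the following constraints.

- $X_j^Tw_j=\Pi_jy'$ for every $j$.
- If $(X_ju_j)_i=\sigma\in\{-1,1\}$, then $(X_ju'_j)_i=\sigma$ and $\sigma(w_j)_i\ge0$. Otherwise $(w_j)_i=0$.
- $\sum_j\|w_j\|_1\ge c^2$, which is linear because the signs are prescribed.

The objective is to minimize $\|y'-\sum_ju'_j\|_\infty$. By complementary slackness, every feasible point has $\sum_ju'_j\in\partial N_X(y')$ and $N_X(y')\ge c^2$. The vectors $y$ and $u_j$, with optimal weights for $y$, are feasible. So by (13) the optimal value is at most $2^{\mathrm{poly}}\rho$.

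The size of this program is polynomial in the data size, independently of $\rho$. Its optimal value is thus either zero or at least $2^{-\mathrm{poly}}$, and a small enough $\rho$ forces it to be zero. An optimal solution then has $0\ne y'\in\partial N_X(y')$, so $\Delta_X(y')=1$. The problem for odd $r$ therefore lies in $\mathrm{PPAD}\cap\mathrm{PLS}=\mathrm{CLS}$. ∎

### Proof of Corollary 1

Take the uncentered PLS-hard data above and append $\ell-1$ zero samples. Then $V$ has codimension $\ell-1$. Let $\Pi$ be the projection onto $V$, and let $\mu$ be the minimum of $N_X$ over unit vectors of $V$.

The column space of any feasible $Z$ meets $V$ nontrivially, so $\Pi Z$ has a singular value equal to $1$. Writing $z_a$ for the columns of $Z$,

$$
\sum_aN_X(z_a)\ge\mu\sum_a|\Pi z_a|\ge\mu\|\Pi Z\|_F^2\ge\mu.
$$

The value $\mu$ is attained by completing a minimizing unit vector with the new coordinate vectors. So $\mu$ is the minimum of (1).

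By (10) and (11), $\mu\ge0.9(1-\eta)(M-1)$. The first coordinate vector, together with the new ones, has objective at most $1.1(1+\eta)M<3\mu/2$. This is the feasible point that we supply.

Now let $Z$ be a KKT point with objective at most $3\mu/2$. All other singular values of $\Pi Z$ are at most $1/\sqrt2$. So its column space meets $V$ in a line, spanned by a unit vector $z=Zo$ with $|o|=1$.

By (2), the columns of $ZS$ lie in $K$ and on this line. Write them as $p_az$. Then $|p_a|N_X^*(z)\le1$ and $N_X(z_a)=p_ao_a$. Therefore

$$
N_X(z)\le\sum_a|o_a|N_X(z_a)\le\sum_ao_a^2|p_a|\le1/N_X^*(z),
$$

so $\Delta_X(z)=1$.

Because of the gap in the singular values, an approximation of $Z$ gives an approximation of $\pm z$ in $V$ in polynomial time. The function $\Delta_X$ is $2^{\mathrm{poly}}$-Lipschitz near the unit sphere of $V$. So polynomially many bits of $Z$ solve the original instance of GCCA-KKT. ∎
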